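\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Direct Proof for Local Mode Dependent Decentralized $H_\infty$ Control of Uncertain Markovian Jump Large-scale Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Zhuansun and Xiong on decentralized $H_\infty$ state feedback for Markovian jump large-scale systems, where the uncertainties satisfy integral quadratic constraints along a common sequence of times. The theorem turns a solution of certain rank constrained linear matrix inequalities into controllers that use only local states and local modes. We prove it by completing squares in the actual closed loop and integrating once. No auxiliary system, bounded real lemma or controller transfer lemma is needed.
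\end{abstract}

\section{Introduction}

Power networks and other large-scale systems consist of interacting units whose parameters may change abruptly. A common model lets a finite Markov chain, the global mode, drive these changes, and bounds the unmodelled dynamics and the interactions by integral quadratic constraints (IQCs). Decentralized controllers for this model were designed in \cite{UP,LUO}. Each of those controllers must know the global mode.

A controller that sees only the mode of its own subsystem needs less communication, but this local mode need not be Markovian. Xiong, Ugrinovskii and Petersen \cite{XUP} handled the difficulty indirectly. They stabilize an auxiliary system, which has an extra uncertainty in its control channel, by global mode dependent gains. They then average these gains and let the extra uncertainty absorb the averaging error. The same auxiliary system is used in \cite{MXUP} for controllers that see neighboring modes. Zhuansun and Xiong \cite{ZX} extended the method to $H_\infty$ control. Their proof, the only one of their theorem known to us, embeds the auxiliary system in a scaled and augmented system, brings the design inequalities into the form required by the Markov jump bounded real lemma, and transfers stability and performance back to the plant.

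The purpose of this paper is to prove the theorem of \cite{ZX} without this detour. Only the controller is restricted to local information; the Lyapunov function is free to depend on the global mode. After completing the square in the control, using a local gain instead of a global one costs exactly $x^T\Delta^TR\Delta x$, where $\Delta$ is the difference of the gains and $R$ is the control weight. The design inequalities already contain a term that dominates this cost at every instant.

The theorem and the controllers are due to \cite{ZX,XUP}, and our tools are classical. They are completion of squares \cite{W71}, addition of subsystem dissipation inequalities \cite{W72,MH}, and the use of time-domain IQCs to discard terms after integration \cite{PUS,SPB}. Our contribution is to show that these tools suffice when applied directly to the local mode dependent closed loop.

Section II proves the one probabilistic identity that we use. Section III describes the system and the control objective. Section IV states and proves the theorem. Section V gives an example that can be checked by hand, and Section VI concludes.

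\emph{Notation}: $\mathbb{S}^+$ stands for the real symmetric positive definite matrices, $\|\cdot\|$ for the Euclidean norm, and $\star$ for a block determined by symmetry. The expectation $\E$ is taken with the initial state and mode fixed. A signal $s$ has \emph{finite energy} if $\E\int_0^\infty\|s\|^2dt<\infty$. It is \emph{locally square integrable} if $\E\int_0^h\|s\|^2dt<\infty$ for every finite $h$.

\section{Preliminaries}

Let $\eta_t$ be a Markov chain on $\mathcal{M}=\{1,\dots,M\}$ with transition rate matrix $Q=(q_{\mu\nu})$ and filtration $(\mathcal{F}_t)$. For a function $P$ from $\mathcal{M}$ to the symmetric matrices, write $(QP)(\mu)=\sum_\nu q_{\mu\nu}P(\nu)$. The next lemma is a standard form of Dynkin's formula. We include a proof because the state below may depend on the entire past.

\begin{lemma}\label{dynkin}
Let $x(t)=x_0+\int_0^t\dot x(s)\,ds$, where $\dot x$ is progressively measurable and locally square integrable. For every $h\ge0$,
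\[
\E\big[x(h)^TP(\eta_h)x(h)\big]-x_0^TP(\eta_0)x_0
=\E\int_0^h\big[2x^TP(\eta_t)\dot x+x^T(QP)(\eta_t)x\big]dt .
\]
\end{lemma}

\begin{proof}
The process $Z(t)=P(\eta_h)-\int_t^h(QP)(\eta_s)\,ds$ is bounded and Lipschitz on $[0,h]$. The ordinary product rule gives
\[
x(h)^TP(\eta_h)x(h)-x_0^TZ(0)x_0=\int_0^h\big[2x^TZ(t)\dot x+x^T(QP)(\eta_t)x\big]dt .
\]
Since $e^{(h-t)Q}-\int_t^he^{(s-t)Q}Q\,ds=I$, the Markov property yields $\E(Z(t)\mid\mathcal{F}_t)=P(\eta_t)$. Take expectations, conditioning the integrand on $\mathcal{F}_t$.
\end{proof}

\section{Problem Statement}

We work in the setting of \cite{ZX}. The subsystems $i=1,\dots,N$ obey
\begin{equation}\label{sys}
\begin{aligned}
\dot x_i&=A_ix_i+B_iu_i+E_ir_i+F_i\xi_i+G_iw_i,\qquad x_i(0)=x_{i0}\in\mathbb{R}^{n_i},\\
z_i&=C_ix_i+D_iu_i,\qquad \zeta_i=H_ix_i .
\end{aligned}
\end{equation}
The inputs are the control $u_i$, the interconnection $r_i$, the local uncertainty $\xi_i$ and the disturbance $w_i\in L_2[0,\infty)$. The outputs $z_i$ and $\zeta_i$ measure performance and drive the uncertainties, respectively. Signals without a subscript are stacked over $i$.

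The matrices in \eqref{sys} depend on a local mode $\eta_{i,t}$. The possible tuples $(\mu_1,\dots,\mu_N)$ of local modes are labelled by the global modes $\mu\in\mathcal{M}$. The global mode process $\eta_t$ is an ergodic chain as in Section II, with stationary distribution $(q_{\infty\mu})$. In every mode it is assumed that
\begin{equation}\label{orth}
D_i^TC_i=0,\qquad R_i:=D_i^TD_i>0 .
\end{equation}
The further assumption in \cite{ZX} that $(A_i,B_i)$ is stabilizable will not be used.

\begin{definition}\label{adm}
Fix $\bar S_i,\tilde S_i\in\mathbb{S}^+$. Causal (progressively measurable), locally square integrable inputs $\xi,r$ are admissible if there are times $t_l\to\infty$ such that, for all $i$ and $l$,
\begin{align}
\E\int_0^{t_l}\big[\|\xi_i\|^2-\|\zeta_i\|^2\big]dt&\le x_{i0}^T\bar S_ix_{i0},\label{iqc1}\\
\E\int_0^{t_l}\Big[\|r_i\|^2-\sum_{j\ne i}\|\zeta_j\|^2\Big]dt&\le x_{i0}^T\tilde S_ix_{i0}.\label{iqc2}
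\end{align}
\end{definition}

\begin{remark}
These are Definitions 3 and 4 of \cite{ZX}, together with the standing convention of that paper that they share one sequence $(t_l)$. Local square integrability, which makes each term in the IQCs finite, is implicit in \cite{ZX} and is spelled out for this model in \cite[Section 2]{MXUP}.
\end{remark}

Given $\gamma>0$, we seek controllers
\begin{equation}\label{ctrl}
u_i(t)=K_i(\eta_{i,t})x_i(t)
\end{equation}
with two properties. The first is \emph{mean square stability}: if $w=0$, then $\E\|x(t)\|^2\to0$ for every initial condition and all admissible $\xi,r$. The second is \emph{$H_\infty$ performance}: if $x_0=0$, then
\begin{equation}\label{perf}
\sup_{\substack{0\ne w\in L_2[0,\infty)\\ \xi,r\ \mathrm{admissible}}}
\frac{\big(\E\int_0^\infty\|z\|^2dt\big)^{1/2}}{\big(\int_0^\infty\|w\|^2dt\big)^{1/2}}<\gamma .
\end{equation}

\section{The Main Results}

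In this section, system matrices without an argument are evaluated at the local mode $\mu_i$ determined by $\mu$. Given matrices $\bar X_i(\mu)$, define the global gains, their local averages and the differences between them by
\begin{equation}\label{gains}
\tilde K_i(\mu)=-R_i^{-1}B_i^T\bar X_i(\mu),\quad
K_i(a)=\frac{\sum_{\nu:\,\nu_i=a}q_{\infty\nu}\tilde K_i(\nu)}{\sum_{\nu:\,\nu_i=a}q_{\infty\nu}},\quad
\Delta_i(\mu)=\tilde K_i(\mu)-K_i(\mu_i).
\end{equation}
Expanding $\Delta_i(\mu)$ gives the expression used in \cite{ZX}.

\begin{theorem}[{\cite[Theorem 1]{ZX}}]\label{main}
In the setting of Section III, let $\gamma>0$. Suppose that $X_i(\mu),\bar X_i(\mu)\in\mathbb{S}^+$ and positive scalars $\bar\beta_i(\mu),\tilde\beta_i(\mu),\bar\tau_i,\bar\theta_i,\bar\phi_i$ satisfy, for all $i$ and $\mu$,
\begin{gather}
\begin{bmatrix}\Upsilon_{11}&\Upsilon_{12}&\Upsilon_{13}\\ \star&\Upsilon_{22}&0\\ \star&\star&\Upsilon_{33}\end{bmatrix}<0,\label{lmi}\\
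\bar\phi_iR_i<I,\qquad
\begin{bmatrix}\bar\phi_iI&\Delta_i(\mu)\\ \star&\tilde\beta_i(\mu)I\end{bmatrix}\ge0,\label{err}\\
\rank\begin{bmatrix}\bar X_i(\mu)&I\\ I&X_i(\mu)\end{bmatrix}\le n_i,\qquad
\rank\begin{bmatrix}\bar\beta_i(\mu)&1\\ 1&\tilde\beta_i(\mu)\end{bmatrix}\le1,\label{rk}
\end{gather}
where
\begin{align*}
\Upsilon_{11}&=X_i(\mu)A_i^T+A_iX_i(\mu)+q_{\mu\mu}X_i(\mu)-B_iR_i^{-1}B_i^T
+\bar\theta_iE_iE_i^T+\bar\tau_iF_iF_i^T+\gamma^{-2}G_iG_i^T,\\
\Upsilon_{12}&=X_i(\mu)\big[\,C_i^T\ \ I\ \ H_i^T\ \cdots\ H_i^T\,\big]\quad(N\text{ copies of }H_i^T),\\
\Upsilon_{22}&=-\diag\big[I,\ \bar\beta_i(\mu)I,\ \bar\tau_iI,\ (\bar\theta_jI)_{j\ne i}\big],\\
\Upsilon_{13}&=X_i(\mu)\big[(\sqrt{q_{\mu\nu}}\,I)_{\nu\ne\mu}\big],\qquad
\Upsilon_{33}=-\diag\big[(X_i(\nu))_{\nu\ne\mu}\big].
\end{align*}
Then the controllers \eqref{ctrl} with the gains \eqref{gains} make the system \eqref{sys} mean square stable and achieve \eqref{perf}.
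\end{theorem}

\begin{proof}
Step 1 derives a pointwise dissipation inequality, and Step 2 integrates it.

\emph{Step 1.} The first matrix in \eqref{rk} has rank $n_i+\rank(\bar X_i(\mu)-X_i(\mu)^{-1})$. Hence $\bar X_i(\mu)=X_i(\mu)^{-1}$, and likewise $\tilde\beta_i(\mu)=1/\bar\beta_i(\mu)$. Put $\tau_i=1/\bar\tau_i$ and $\theta_i=1/\bar\theta_i$.

Fix $i$, $\mu$ and a vector $x_i$, and let $p=\bar X_i(\mu)x_i$, so that $X_i(\mu)p=x_i$. By \eqref{lmi}, the Schur complement $\Upsilon_{11}-\Upsilon_{12}\Upsilon_{22}^{-1}\Upsilon_{12}^T-\Upsilon_{13}\Upsilon_{33}^{-1}\Upsilon_{13}^T$ is negative definite. Its quadratic form at $p$ equals
\begin{equation}\label{form}
\begin{aligned}
&2p^TA_ix_i+x_i^T(Q\bar X_i)(\mu)x_i+\|C_ix_i\|^2+\Big(\tau_i+\sum_{j\ne i}\theta_j\Big)\|\zeta_i\|^2\\
&\quad+\Big[\tilde\beta_i(\mu)\|x_i\|^2-p^TB_iR_i^{-1}B_i^Tp\Big]
+\Big[\bar\theta_i\|E_i^Tp\|^2+\bar\tau_i\|F_i^Tp\|^2+\gamma^{-2}\|G_i^Tp\|^2\Big].
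\end{aligned}
\end{equation}
These are finitely many negative definite forms in $x_i$. We can therefore choose $\varepsilon>0$ and $\gamma_0\in(0,\gamma)$ such that each of them, with $\gamma_0$ in place of $\gamma$, is at most $-\varepsilon\|x_i\|^2$.

The first bracket in \eqref{form} pays for the control. Write $\Delta=\Delta_i(\mu)$. By \eqref{err},
\[
\Delta^TR_i\Delta\le\bar\phi_i^{-1}\Delta^T\Delta\le\tilde\beta_i(\mu)I .
\]
The local control $u_i=K_i(\mu_i)x_i$ satisfies $u_i+R_i^{-1}B_i^Tp=-\Delta x_i$. Completing the square thus gives
\begin{equation}\label{square}
2p^TB_iu_i+u_i^TR_iu_i=x_i^T\Delta^TR_i\Delta x_i-p^TB_iR_i^{-1}B_i^Tp
\le\tilde\beta_i(\mu)\|x_i\|^2-p^TB_iR_i^{-1}B_i^Tp .
\end{equation}
The second bracket pays for the other inputs. Since $2a^Tb-c\|b\|^2\le c^{-1}\|a\|^2$ for $c>0$,
\begin{equation}\label{young}
\begin{aligned}
&2p^T(E_ir_i+F_i\xi_i+G_iw_i)-\theta_i\|r_i\|^2-\tau_i\|\xi_i\|^2-\gamma_0^2\|w_i\|^2\\
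&\qquad\le\bar\theta_i\|E_i^Tp\|^2+\bar\tau_i\|F_i^Tp\|^2+\gamma_0^{-2}\|G_i^Tp\|^2 .
\end{aligned}
\end{equation}
Replace the two brackets by the left sides of \eqref{square} and \eqref{young}. By \eqref{orth} we have $\|z_i\|^2=\|C_ix_i\|^2+u_i^TR_iu_i$, so with $\dot x_i$ given by \eqref{sys},
\begin{equation}\label{diss}
\begin{aligned}
&2x_i^T\bar X_i(\mu)\dot x_i+x_i^T(Q\bar X_i)(\mu)x_i+\|z_i\|^2+\varepsilon\|x_i\|^2\\
&\qquad\le\gamma_0^2\|w_i\|^2+\tau_i\big(\|\xi_i\|^2-\|\zeta_i\|^2\big)+\theta_i\|r_i\|^2-\sum_{j\ne i}\theta_j\|\zeta_i\|^2 .
\end{aligned}
\end{equation}

\emph{Step 2.} Consider a closed-loop trajectory with admissible $\xi,r$. The coefficients are bounded, so $x$ and $\dot x$ are locally square integrable by Gronwall's inequality. Put $\mu=\eta_t$ in \eqref{diss}, sum over $i$, and apply $\E\int_0^{t_l}$. By Lemma \ref{dynkin} and $\bar X_i>0$, the first two terms on the left contribute at least $-\sum_ix_{i0}^T\bar X_i(\eta_0)x_{i0}$. On the right,
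\[
\sum_i\sum_{j\ne i}\theta_j\|\zeta_i\|^2=\sum_i\theta_i\sum_{j\ne i}\|\zeta_j\|^2,
\]
so \eqref{iqc1} and \eqref{iqc2} apply. Letting $l\to\infty$, we obtain by monotone convergence
\begin{equation}\label{energy}
\E\int_0^\infty\big(\|z\|^2+\varepsilon\|x\|^2\big)dt
\le\gamma_0^2\int_0^\infty\|w\|^2dt+\sum_ix_{i0}^T\big(\bar X_i(\eta_0)+\tau_i\bar S_i+\theta_i\tilde S_i\big)x_{i0}.
\end{equation}

If $x_0=0$, this bounds the supremum in \eqref{perf} by $\gamma_0<\gamma$.

For any $x_0$, \eqref{energy} shows that $x$, and hence $\zeta$, has finite energy. So do $\xi$ and $r$, by letting $l\to\infty$ in \eqref{iqc1} and \eqref{iqc2}, and so does $\dot x$, by \eqref{sys}. Thus $\E(x^T\dot x)$ is integrable on $[0,\infty)$, and
\[
\E\|x(t)\|^2=\|x_0\|^2+2\int_0^t\E(x^T\dot x)\,ds
\]
has a limit as $t\to\infty$. The limit is zero because $x$ has finite energy.
\end{proof}

\begin{remark}
Inequality \eqref{square} replaces the auxiliary system of \cite{ZX}, its third IQC, and both arguments that transfer conclusions back to the plant. Integrating \eqref{diss} replaces the augmented system and the bounded real lemma. It also proves that $\xi$ and $r$ have finite energy, which must be known before an $L_2$ gain bound can be applied to them.
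\end{remark}

\begin{remark}
The averaging formula and \eqref{err} enter only through $\Delta_i(\mu)^TR_i\Delta_i(\mu)\le\tilde\beta_i(\mu)I$. Given \eqref{lmi} and \eqref{rk}, the conclusion therefore holds for any local gains satisfying this inequality. For stabilization, the fact that the gains need not be averages was already used in \cite[Remark 16]{MXUP}.
\end{remark}

\section{Numerical Example}

This section is not needed for the proof. Take two scalar subsystems with
\[
A_i(1)=0,\quad A_i(2)=1,\quad B_i=H_i=1,\quad E_i=F_i=G_i=\tfrac12,\quad C_i=[1\ \ 0]^T,\quad D_i=[0\ \ 1]^T .
\]
The global modes $1,2,3$ are the pairs $(1,1),(1,2),(2,1)$, and
\[
Q=\begin{bmatrix}-2&1&1\\1&-1&0\\1&0&-1\end{bmatrix},
\]
so the stationary distribution is uniform. Choose $\gamma=\bar\tau_i=\bar\theta_i=\bar\beta_i=\tilde\beta_i=1$ and $\bar\phi_i=\frac12$. Let $\bar X_1$ take the values $6,5,10$, let $\bar X_2$ take the values $6,10,5$, and let $X_i=1/\bar X_i$.

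The form \eqref{form} is $(2A_i\bar X_i+Q\bar X_i+4-\bar X_i^2/4)x_i^2$. Its coefficients are $-2,-\frac54,-5$ for $i=1$, and $-2,-5,-\frac54$ for $i=2$, so \eqref{lmi} holds. The local gains are $K_i(1)=-\frac{11}2$ and $K_i(2)=-10$. Since $|\Delta_i(\mu)|\le\frac12$, condition \eqref{err} holds as well, and Theorem \ref{main} applies.

The example also shows that the convention of a common sequence $(t_l)$ cannot be dropped from Definition \ref{adm}. Let $w=0$ and $x_{i0}=1$, and put
\[
d_i(t)=-2\big[A_i(\eta_{i,t})+K_i(\eta_{i,t})\big]\in\{11,18\},\qquad T_0=0,\qquad T_k=18^{2k}\quad(k\ge1).
\]
On $[T_k,T_{k+1})$, set $(\xi_i,r_i)=(d_i,0)$ for even $k$ and $(\xi_i,r_i)=(0,d_i)$ for odd $k$. Then $x_i=\zeta_i=1$ for all time, so the state does not decay. However, the input that vanishes on $[T_k,T_{k+1})$ has energy at most $18^2T_k\le T_{k+1}$ on $[0,T_{k+1}]$. Hence \eqref{iqc1} holds along $T_2,T_4,\dots$, and \eqref{iqc2} holds along $T_1,T_3,\dots$.

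\section{Conclusions}

We have given a self-contained proof of the local mode dependent $H_\infty$ design theorem of \cite{ZX}, in the setting of that paper. The design conditions imply a pointwise dissipation inequality for each closed-loop subsystem. One integration yields the estimate \eqref{energy}, from which both the strict $H_\infty$ bound and mean square stability follow.

\begin{thebibliography}{10}

\bibitem{UP}
Ugrinovskii, V.A., Pota, H.R.: `Decentralized control of power systems via robust control of uncertain Markov jump parameter systems', \emph{Int. J. Control}, 2005, 78, (9), pp. 662--677

\bibitem{LUO}
Li, L., Ugrinovskii, V.A., Orsi, R.: `Decentralized robust control of uncertain Markov jump parameter systems via output feedback', \emph{Automatica}, 2007, 43, (11), pp. 1932--1944

\bibitem{XUP}
Xiong, J., Ugrinovskii, V.A., Petersen, I.R.: `Local mode dependent decentralized stabilization of uncertain Markovian jump large-scale systems', \emph{IEEE Trans. Autom. Control}, 2009, 54, (11), pp. 2632--2637

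\bibitem{MXUP}
Ma, S., Xiong, J., Ugrinovskii, V.A., Petersen, I.R.: `Robust decentralized stabilization of Markovian jump large-scale systems: A neighboring mode dependent control approach', arXiv:1306.5836, 2013

\bibitem{ZX}
Zhuansun, G., Xiong, J.: `Local mode dependent decentralized $H_\infty$ control of uncertain Markovian jump large-scale systems', arXiv:1307.2381, 2013

\bibitem{W71}
Willems, J.C.: `Least squares stationary optimal control and the algebraic Riccati equation', \emph{IEEE Trans. Autom. Control}, 1971, 16, (6), pp. 621--634

\bibitem{W72}
Willems, J.C.: `Dissipative dynamical systems, Part I: General theory', \emph{Arch. Ration. Mech. Anal.}, 1972, 45, pp. 321--351

\bibitem{MH}
Moylan, P.J., Hill, D.J.: `Stability criteria for large-scale systems', \emph{IEEE Trans. Autom. Control}, 1978, 23, (2), pp. 143--149

\bibitem{PUS}
Petersen, I.R., Ugrinovskii, V.A., Savkin, A.V.: \emph{Robust Control Design Using $H_\infty$ Methods} (Springer, 2000)

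\bibitem{SPB}
Seiler, P., Packard, A., Balas, G.J.: `A dissipation inequality formulation for stability analysis with integral quadratic constraints', \emph{Proc. IEEE Conf. Decision and Control}, 2010

\end{thebibliography}
\end{document}
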